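\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newcommand{\Compl}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Ee}{\mathbf{E}}
\DeclareMathOperator{\Pp}{\mathbf{P}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asm}{Assumption}

\title{Limits of weak convergence of the spectral correction\\ for large rank perturbations of random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $W=N^{-1/2}R+S$ be a deformed Wigner matrix whose deterministic part has $r$ spikes, $1\ll r\ll N$. Afanasiev, Berlyand and Kiyashko state that the correction $\frac Nr(\mu-\mu_0)$ to Pastur's law converges weakly to a signed measure. We show that convergence against all bounded continuous functions requires $r\ge c\sqrt N$, whatever the law of the entries. We also construct admissible $S$ for which the predicted limit is not a measure. For Gaussian $R$ and bounded $S$ we give a necessary and sufficient condition for convergence. It reduces to $r\ge c\sqrt N$ when the limiting spectral measure of $S$ has finite support. The condition rests on two optimal estimates, both uniform over bounded deformations. The spectrum of the deformed GOE integrates every bounded measurable function with mean square error $O(N^{-1})$, and free convolution with the semicircle law has modulus of continuity $\delta\log(1/\delta)$ in total variation.
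\end{abstract}

\section{Introduction}

Adding $r$ spikes to an $N\times N$ random matrix changes its eigenvalue counting function by at most $r$. It is therefore natural to expand the spectral measure to order $r/N$. The first order term has no sign, because the outliers are paid for by a rearrangement of the bulk. For such objects, convergence of Stieltjes transforms is much weaker than weak convergence. This paper measures the gap between the two.

\subsection{Formulation of the problem}

We study the matrices
\begin{equation}\label{W}
W=\frac1{\sqrt N}R+S,
\end{equation}
where $S$ is real symmetric and non-random, and $R$ is a real symmetric Wigner matrix with centered entries and $\Ee R_{jk}^2=1+\delta_{jk}$. Other variances are obtained by scaling. If the entries are Gaussian, we call $R$ a GOE matrix. Write $\mu$ and $\nu$ for the empirical spectral distributions of $W$ and $S$. For a finite signed measure $\tau$, let $g_\tau(z)=\int(s-z)^{-1}d\tau(s)$, and let $\norm\tau=\sup_{|f|\le1}\int f\,d\tau$ be the total variation norm.

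For a probability measure $\tau$, denote by $\hat\tau$ its free convolution with the semicircle law. It is determined by
\begin{equation}\label{pastur}
g_{\hat\tau}(z)=g_\tau(\omega(z)),\qquad \omega(z)=z+g_{\hat\tau}(z),\qquad z\in\Compl_+ .
\end{equation}
Pastur \cite{Pa} proved that if $\nu\to\nu_0$, then $\mu\to\mu_0:=\hat\nu_0$. Outliers were studied by P\'ech\'e \cite{Pe}, by Capitaine et al.\ \cite{CDFF} for finitely many spikes, and by Huang \cite{Hu} for growing rank. Afanasiev, Berlyand and Kiyashko \cite{ABK} work under the following conditions.

\begin{asm}
The measures $\nu$ have a weak limit $\nu_0$.
\end{asm}
\begin{asm}
The number $r=r(N)$ of eigenvalues of $S$ off $\supp\nu_0$ satisfies $r\to\infty$, $r/N\to0$.
\end{asm}
\begin{asm}
The measures $\frac Nr(\nu-\nu_0)$ converge weakly, together with their second moments, to a signed measure $\nu_1$ giving mass $1$ to $\R\setminus\supp\nu_0$ and mass $-1$ to $\supp\nu_0$.
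\end{asm}

By the uniform boundedness principle, Assumption 3 gives $\norm{\nu-\nu_0}=O(r/N)$. Put
\[
Z_N(f)=\frac Nr\int f\,d(\mu-\mu_0).
\]
We say that \emph{the correction converges weakly} if there is a finite signed measure $\mu_1$ such that $Z_N(f)\to\int f\,d\mu_1$ in probability for each fixed bounded continuous $f$. Theorem 2.1 and Lemma 4.2 of \cite{ABK} assert weak convergence under Assumptions 1--3 and a fourth moment condition, with
\begin{equation}\label{g1}
g_{\mu_1}(z)=g_{\nu_1}(\omega_0(z))\,\omega_0'(z),\qquad \omega_0(z)=z+g_{\mu_0}(z).
\end{equation}
We ask how far this assertion can hold.

Formula \eqref{g1} is an instance of the type B free convolution of Belinschi and Shlyakhtenko \cite{BS}, who treat the correction as a distribution. For finite rank perturbations of Gaussian matrices Shlyakhtenko \cite{Sh} computed it, and it is a finite signed measure. Free convolution does not increase the Kolmogorov and L\'evy distances \cite{BV}. Its density is stable under local regularity conditions \cite{Ka,BES}.

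On the random side, linear statistics of \eqref{W} have been studied for smooth test functions \cite{JL,DF}. For $S=0$ and smooth entry distributions, Landon and Sosoe \cite{LS} reach the class $H^{1/2+\eps}$ in the bulk. Cipolloni, Erd\H os and Henheik \cite{CEH} prove local laws with no regularity assumption on $S$, on scales above the eigenvalue spacing. Below that scale, Aizenman et al.\ \cite{APSSS} give upper bounds of Wegner and Minami type for Gaussian $R$ and all $S$. They also note that, in the complex Gaussian case, the work of T.~Shcherbina \cite{Sc} yields convergence of $\Ee\mu$ in total variation. We know of no earlier optimal rate, uniform in $S$, for test functions without smoothness.

\subsection{Motivation: rough spectral statistics}

In \cite{ABK}, the matrix \eqref{W} models a trained weight matrix of a neural network, and $S$ is the learned signal. The signal contributes a term of order $r$ to a smooth statistic $\Tr f(W)$. Weak convergence of the correction would mean that this term can be read off for every continuous $f$.

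Two effects work against this. A rough $f$ sees the individual bulk eigenvalues, which produce noise of order $\sqrt N$. In addition, a bulk with many narrow components may respond to $r$ spikes by more than $O(r)$. We show that for Gaussian noise and bounded $S$ these are the only obstructions, and we find the exact size of each.

\section{Main results}

The first theorem applies to every entry distribution.

\begin{thm}\label{th:lower}
Let Assumptions 1 and 2 hold. Suppose that either
\begin{enumerate}
\item[(i)] $\liminf r/\sqrt N=0$, or
\item[(ii)] the entries of $R$ take values in a countable set.
\end{enumerate}
Then there is a continuous $f$, vanishing at infinity and independent of $N$, for which the sequence $Z_N(f)$ is not tight. In particular, the correction does not converge weakly.
\end{thm}

The second obstruction is deterministic, and it persists for large $r$.

\begin{thm}\label{th:example}
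Let $p_j=10^{-4}j^{-4}$ and
\begin{equation}\label{example}
\nu_0=\sum_{j\ge1}p_j\delta_{1/j}+\Bigl(1-\sum_{j\ge1}p_j\Bigr)\delta_{10},\qquad
\nu_1=\delta_0+\delta_{20}-2\delta_{10}.
\end{equation}
Then the right-hand side of \eqref{g1} is not the Stieltjes transform of a finite signed measure. For every sequence $N^{1/4}\ll r\ll N$ there are matrices $S$, $\norm S\le20$, that satisfy Assumptions 1--3 with these $\nu_0,\nu_1$ and for which, for large $N$,
\begin{equation}\label{loglower}
\norm{\hat\nu-\mu_0}\ge c\,\frac rN\log\frac Nr .
\end{equation}
\end{thm}

In the Gaussian case the two obstructions give a complete answer.

\begin{thm}\label{th:iff}
Let $R$ be a GOE matrix, let $\sup_N\norm S<\infty$, and let Assumptions 1--3 hold. The correction converges weakly if and only if
\begin{equation}\label{crit}
\liminf_{N\to\infty}\frac r{\sqrt N}>0\qquad\text{and}\qquad \limsup_{N\to\infty}\frac Nr\norm{\hat\nu-\mu_0}<\infty .
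\end{equation}
The limit is then given by \eqref{g1}. If $\nu_0$ has finite support, the second condition is automatic.
\end{thm}

Theorem \ref{th:iff} relies on the next two estimates. Their upper bounds do not use Assumptions 1--3.

\begin{thm}\label{th:GOE}
Let $R$ be a GOE matrix and $\norm S\le L$. For every $N$ and every bounded Borel function $f$,
\begin{equation}\label{MSE}
\Ee\Bigl|\int f\,d\mu-\int f\,d\hat\nu\Bigr|^2\le\frac{C_L}N\norm f_\infty^2 .
\end{equation}
In particular, $\norm{\Ee\mu-\hat\nu}\le(C_L/N)^{1/2}$. This rate is optimal even for the mean: there are matrices $S$, $\norm S\le21$, satisfying Assumptions 1--3 with $\nu_0=\delta_0$ and $r=\lfloor\sqrt N/30\rfloor$, such that $\norm{\Ee\mu-\hat\nu}\ge cN^{-1/2}$ for large $N$.
\end{thm}

\begin{thm}\label{th:free}
Let $\tau,\tau'$ be probability measures on $[-L,L]$ and $\delta=\norm{\tau'-\tau}$.
\begin{enumerate}
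\item[(i)] One has $\norm{\hat\tau'-\hat\tau}\le C_L\,\delta\log(6/\delta)$.
\item[(ii)] If $\tau$ has finite support, then $\norm{\hat\tau'-\hat\tau}\le C_\tau\,\delta$.
\item[(iii)] If $\tau=\nu_0$ and $\tau'=\nu_0+t\nu_1$, with $\nu_0,\nu_1$ from \eqref{example}, then $\delta=4t$ and $\norm{\hat\tau'-\hat\tau}\ge c\,t\log(1/t)$ for all small $t>0$.
\end{enumerate}
\end{thm}

\emph{Remarks}
\begin{enumerate}
\item Let $R$ be a GOE matrix and let $S$ be twice a projection of rank $r$, $1\ll r\ll N$. Then the correction converges weakly exactly when $\liminf r/\sqrt N>0$. So the first assertion of \cite[Theorem 2.1]{ABK}, read as above, needs further hypotheses. Its proof controls Stieltjes transforms and second moments, which do not bound the total variation of a signed measure. Our results do not contradict the convergence of Stieltjes transforms in \cite{ABK} or its description of the outliers.
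\item For GOE noise and $\norm S\le L$, the bounds \eqref{MSE} and \eqref{signs} below give
\[
\sup_{|f|\le1}\Bigl(\Ee\Bigl|\Tr f(W)-N\!\int f\,d\mu_0\Bigr|^2\Bigr)^{1/2}\asymp\sqrt N+N\norm{\hat\nu-\mu_0}.
\]
Under Assumptions 1--3 this is $O(\sqrt N+r\log(N/r))$, and the matrices of Theorem \ref{th:example} attain that order.
\item The error in the equation for $\Ee g_\mu(z)$ at fixed $z$ is $O(N^{-1})$ \cite[Proposition 3.1]{ABK}. By Theorem \ref{th:GOE}, this order does not extend to total variation.
\item We do not prove that \eqref{crit} is sufficient for any non-Gaussian law. By Theorem \ref{th:lower}(ii), moment conditions alone cannot give this.
\end{enumerate}

Section \ref{sec:curve} collects properties of the curve $\omega(\R)$. Section \ref{sec:free} proves Theorems \ref{th:free} and \ref{th:example}. Section \ref{sec:dos} contains the main analytic step, pointwise estimates for the density of states that hold for every deformation. Theorem \ref{th:GOE} is deduced in Section \ref{sec:GOE}, and Theorems \ref{th:lower} and \ref{th:iff} in Section \ref{sec:final}. The letters $c,C$ denote positive constants that may change from line to line.

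\section{The subordination curve}\label{sec:curve}

Let $\tau$ be a finite positive measure with compact support. Define
\[
\Phi(w)=w-g_\tau(w),\qquad \Theta(w)=\int\frac{d\tau(s)}{|w-s|^2},\qquad
\gamma(\xi)=\inf\{t>0:\Theta(\xi+it)\le1\}.
\]
Then
\begin{equation}\label{ImPhi}
\Im\Phi(w)=(1-\Theta(w))\,\Im w .
\end{equation}
We use the following results of Biane \cite{Bi}. The function $\gamma$ is continuous. On its graph $\Gamma$ one has $\Theta\le1$, and $\Gamma_+:=\Gamma\cap\Compl_+=\{w\in\Compl_+:\Theta(w)=1\}$. The map $\Phi$ is a homeomorphism of the closed region above $\Gamma$ onto $\Compl_+\cup\R$, conformal in the interior. Its inverse is $\omega(z)=z+g_{\hat\tau}(z)$, where $\hat\tau$ has the same mass as $\tau$ and has density $\pi^{-1}\Im\omega(x)$. For probability measures this agrees with \eqref{pastur}, and other masses reduce to this case by scaling.

For real $x$ we always write $\omega=\omega(x)=u+iv$. In the next two lemmas $\tau$ has finite support. Then $\omega'(x)=1/\Phi'(\omega)$ is finite except at finitely many points.

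\begin{lem}\label{lem:factor}
Consider the probability measure $\eta(ds)=|\omega-s|^{-2}\tau(ds)+(1-\Theta(\omega))\delta_u(ds)$, and put $m=-g_\eta$. Then
\begin{equation}\label{factor}
\Phi(w)-x=(w-\omega)(w-\bar\omega)\,m(w).
\end{equation}
Moreover, $|m'(w)|\le|m(w)|/\Im w$ on $\Compl_+$. The function $t|m(u+it)|$ is nondecreasing in $t>0$, and it is at least $|\Phi'(\omega)|/2$ for $t\ge v$.
\end{lem}

\begin{lem}\label{lem:length}
For $s\in\R$ and $d>0$, the part of $\Gamma$ in the disc $|w-s|\le d$ has length at most $6d$. Consequently,
\begin{equation}\label{invsq}
\int_{\Gamma\cap\{|w-s|\ge d\}}\frac{|dw|}{|w-s|^2}\le\frac{12}d .
\end{equation}
If $\supp\tau$ lies in an interval of length $\mathcal L$, then
\begin{equation}\label{mass}
\tau\{s:\dist(s,\Gamma)\le d\}\le4d(\mathcal L+d).
\end{equation}
\end{lem}

Both lemmas are proved in Appendix \ref{app}. The length bound is in the spirit of those for hyperbolically convex domains \cite{Fl}.

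\section{The limiting correction inside the bulk}\label{sec:free}

\begin{proof}[Proof of Theorem \ref{th:free}(i)]
Rounding both measures to a fine grid does not increase $\delta$. The map $\tau\mapsto\hat\tau$ is weakly continuous, and the norm is weakly lower semicontinuous. So we may assume that both supports are finite.

Let $\kappa=\tau'-\tau$ and $\tau_t=\tau+t\kappa$ for $0<t<1$, and mark the associated objects by $t$. Differentiating $\Phi_t(\omega_t(z))=z$ gives
\[
\partial_tg_{\hat\tau_t}(z)=g_\kappa(\omega_t(z))\,\omega_t'(z)=-\int\partial_z\log(\omega_t(z)-s)\,d\kappa(s).
\]
For $s\in\supp\kappa$ we have $0<d_t(s):=\dist(s,\Gamma_t)\le1$. The function $\arg(\omega_t(z)-s)$ is bounded and harmonic. Hence its variation on any horizontal line is at most its variation $V_t(s)$ on $\R$. Stieltjes inversion yields
\[
\pi\norm{\hat\tau'-\hat\tau}\le\int_0^1\!\!\int V_t(s)\,d|\kappa|(s)\,dt .
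\]
The non-real part of $\Gamma_t$ lies within $2L+1$ of $s$. By Lemma \ref{lem:length},
\[
V_t(s)\le\int_{\Gamma_t\cap\Compl_+}\frac{|dw|}{|w-s|}\le6+6\log\frac{2L+1}{d_t(s)} .
\]
Put $t_*=\min(t,1-t)$. Since $|\kappa|\le\tau_t/t_*$, the bound \eqref{mass} gives
\[
\int\log\frac1{d_t}\,d|\kappa|\le\int_0^\infty\min\bigl(\delta,\,C_Le^{-\lambda}/t_*\bigr)\,d\lambda\le\delta+\delta\log\frac{C_L}{\delta t_*} .
\]
Integration in $t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:free}(ii)]
Let $\tau$ have $k$ atoms, and let $\Phi,\omega$ refer to $\tau$. The norm $\norm{\hat\tau'-\hat\tau}$ is twice the mass of $(\hat\tau-\hat\tau')_+$. It is therefore enough to compare the densities on $\{v>0\}$.

Put $\mathcal M(x)=v^2|\Phi'(\omega)|$. On the disc $|w-\omega|\le v/2$, Lemma \ref{lem:factor} gives
\[
\Phi(w)-x=\Phi'(\omega)(w-\omega)\bigl(1+O(|w-\omega|/v)\bigr),
\]
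while $|g_\kappa|\le2\delta/v$ and $|g_\kappa'|\le4\delta/v^2$. If $\mathcal M\ge C\delta$, Rouch\'e's theorem gives a root of $\Phi-g_\kappa=x$ in this disc, of the form
\[
\omega+g_\kappa(\omega)\omega'+O(v\delta^2/\mathcal M^2).
\]
By \eqref{ImPhi}, the root lies on the curve of $\tau'$. So its imaginary part is $\pi$ times the density of $\hat\tau'$ at $x$. Where $\mathcal M<C\delta$, we bound the density of $(\hat\tau-\hat\tau')_+$ by $v/\pi$. Thus
\begin{equation}\label{lin}
\norm{\hat\tau'-\hat\tau}\le\frac2\pi\int_{\{v>0\}}|\Im(g_\kappa(\omega)\omega')|\,dx+C\int\min(1,\delta^2/\mathcal M^2)\,d\hat\tau .
\end{equation}
On a ray from a real point $s$ into $\Compl_+$, the equation $\Theta=1$ has at most $2k$ roots. Hence $\arg(\omega-s)$ has variation at most $2\pi k$ on $\{v>0\}$, and the first term in \eqref{lin} is at most $4k\delta$.

The set $\{v>0\}$ consists of finitely many bounded intervals, inside which $\mathcal M$ is continuous and positive. Let $e$ be an endpoint. Near $\omega(e)$ we can write $\Phi-e=\pm\zeta^n$, where $\zeta$ is a conformal coordinate that is real on $\R$. As $x\to e$ within the interval, $\zeta(\omega(x))$ moves along a non-real ray. Therefore $v\asymp|x-e|^{1/n}$ and $\mathcal M\asymp|x-e|^{1+1/n}$. The last quantity is comparable to the $\hat\tau$-mass between $e$ and $x$. So $\hat\tau\{\mathcal M\le\lambda\}\le C_\tau\lambda$ for all $\lambda>0$, and the second term in \eqref{lin} is at most $C_\tau\delta$.
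\end{proof}

\begin{proof}[Proof of Theorem \ref{th:free}(iii)]
Each atom $1/j$ produces a separate component of the bulk, and we compute how far this component moves. Let $\tau_t=\nu_0+t\nu_1$ and $\beta_j=\sqrt{p_j}=1/(100j^2)$. Take $t\ge0$ small and $j\le t^{-1/4}$; for $t=0$ all $j$ are allowed.

On the disc $|w-1/j|\le3\beta_j$ we have $|w-1/l|\ge\frac12|1/j-1/l|$ for $l\ne j$. So the atoms other than $1/j$ contribute to $\Theta_t$ at most
\[
4\cdot10^{-4}\sum_{l\ne j}\Bigl(\frac1l+\frac1{j-l}\Bigr)^2+\frac1{64}+4tj^2\le\frac1{20}.
\]
Hence $\Theta_t\le\frac12$ on the annulus $\frac32\beta_j\le|w-1/j|\le3\beta_j$. By the Cauchy--Schwarz inequality, difference quotients of $\Phi_t$ on this annulus are within $\frac12$ of $1$.

Thus $\Phi_t$ maps the circle $\mathcal C_j=\{|w-1/j|=2\beta_j\}$ onto a Jordan curve around an interval $I_j^t$ of length at most $6\beta_j$. The endpoints of $I_j^t$ are at distance at least $\beta_j/4$ from $\supp\hat\tau_t$. They differ from those of $I_j:=I_j^0$ by at most $Ctj\le\beta_j/8$. So $\hat\tau_t$ has the same restriction to $I_j^t$ and to $I_j$. The intervals $I_j$ are disjoint, since $\Phi_0$ increases along its curve.

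Write $G=-g_{\tau_t}$, so that $\Phi_t=w+G$. Substituting $z=\Phi_t(w)$ in Cauchy's formula gives
\[
\int_{I_j}x^k\,d\hat\tau_t=\frac1{2\pi i}\oint_{\mathcal C_j}(w+G)^k\,G\,(1+G')\,dw .
\]
Up to exact differentials, the integrand is $G$ for $k=0$ and $wG+G^2/2$ for $k=1$. Therefore
\[
\hat\tau_t(I_j)=p_j,\qquad \int_{I_j}x\,d\hat\tau_t=p_j\Bigl(\frac1j+\int_{s\ne1/j}\frac{d\tau_t(s)}{1/j-s}\Bigr).
\]
So $\hat\tau_t-\hat\tau_0$ has mass zero on $I_j$, and its first moment there is $-tp_jg_{\nu_1}(1/j)\ge tp_jj$. Testing against $x$ minus the midpoint of $I_j$, we obtain
\begin{equation}\label{eachj}
|\hat\tau_t-\hat\tau_0|(I_j)\ge\frac{tp_jj}{3\beta_j}=\frac t{300j}.
\end{equation}
It remains to sum over $j\le t^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:example}]
Suppose \eqref{g1} holds for a finite signed measure $\mu_1$. The right-hand side is analytic and real near the endpoints of $I_j$, so $\mu_1$ vanishes near them. The same substitution gives
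\[
\int_{I_j}x^k\,d\mu_1=-\frac1{2\pi i}\oint_{\mathcal C_j}\Phi_0^k\,g_{\nu_1}\,dw .
\]
This equals $0$ for $k=0$ and $-p_jg_{\nu_1}(1/j)$ for $k=1$. As in \eqref{eachj}, $|\mu_1|(I_j)\ge1/(300j)$ for all $j$. The sum over $j$ diverges, which is a contradiction.

Let $S$ have the eigenvalue $1/j$ with multiplicity $\lfloor Np_j\rfloor$, the eigenvalues $0$ and $20$ with multiplicity $r$ each, and all other eigenvalues equal to $10$. Exactly $r$ eigenvalues lie off $\supp\nu_0$. With $t=r/N$,
\[
\norm{\nu-\tau_t}\le2\sum_j\min(p_j,1/N)\le CN^{-3/4}=o(t),
\]
so Assumptions 1--3 hold. By Theorem \ref{th:free}(i), $\norm{\hat\nu-\hat\tau_t}=o(t\log(1/t))$. Now \eqref{loglower} follows from Theorem \ref{th:free}(iii).
\end{proof}

\section{Estimates for the density of states}\label{sec:dos}

In this section $X=A+H$, where $H$ is a GOE matrix, not divided by $\sqrt N$, and $A=\diag(s_1,\dots,s_N)$ is an arbitrary real diagonal matrix. We apply Section \ref{sec:curve} to $\tau=\sum_j\delta_{s_j}$. Let $\rho_j$ be the probability density defined by $\Ee f(X)_{jj}=\int f\rho_j$, and let $\rho=\sum_j\rho_j$. We will see that these densities exist and are smooth.

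Let $M_0\ge1$ be a large absolute constant, to be chosen below. For $x\in\R$, let $y$ be the smallest positive number with
\[
y\ge v,\qquad M:=y^3|m(u+iy)|\ge M_0,
\]
and put $\ell=y/\sqrt M$. By Lemma \ref{lem:factor}, $y$ exists and
\begin{equation}\label{ell}
\ell\le y,\qquad \ell^2\le2|\omega'(x)| .
\end{equation}

\begin{prop}\label{pr:dos}
There is an absolute constant $C$ such that, for all $N$, $A$, $j$ and $x\in\R$,
\begin{equation}\label{dos}
\Bigl|\rho(x)-\frac v\pi\Bigr|\le C\ell,\qquad
|\rho_j'(x)|\le\frac{C\ell^2}{|\omega-s_j|^2},\qquad
|\rho_j''(x)|\le\frac{Cy\ell^2}{|\omega-s_j|^2}.
\end{equation}
\end{prop}

The proof starts from an integral representation. Square brackets denote divided differences. Put
\[
P(w)=\prod_j(w-s_j),\qquad \varphi(w)=\tfrac12(w-x)^2+\sum_j\log(w-s_j),\qquad D=\Phi[a,q]\,\Phi[b,q]+\Phi[a,b,q,q],
\]
so that $\varphi'=\Phi-x$. Define
\begin{equation}\label{bracket}
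\langle F\rangle=c_0\int dq\iint_{a\prec b}(b-a)\,D\,F\,e^{\varphi(q)-\varphi(a)/2-\varphi(b)/2}\,da\,db .
\end{equation}
Here $q$ runs over a vertical line, and $a$ precedes $b$ on a horizontal line in $\Compl_+$.

\begin{lem}\label{lem:rep}
The product $P(q)D$ is a polynomial in $q$. There is an absolute constant $c_0\in\Compl$ such that
\[
\langle1\rangle=1,\qquad \pi\rho(x)=\Im\langle q\rangle,\qquad \rho_j'=-\partial_{s_j}\rho .
\]
\end{lem}

Formulas of this type come from the supersymmetric method; see \cite{KB,Sha} for $A=0$, and \cite{DL} for related dualities with a source. We derive the lemma in Appendix \ref{app}. Saddle point analysis with a source goes back to the work on the complex case, see \cite{Jo,Sc}. Here we need contours that work for every $A$ and $x$, including edges, cusps and gaps.

Replace the variables $a,b,q$ by $u+ya$, $u+yb$, $u+yq$. Set
\[
M\psi(w)=\varphi(u+yw)-\varphi(\omega),\qquad h(w)=\frac{m(u+yw)}{|m(u+iy)|},\qquad \eps=\frac vy,\qquad \sigma_j=\frac{s_j-u}y .
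\]
By \eqref{factor},
\begin{equation}\label{class}
\psi(w)=\int_{i\eps}^w(\zeta^2+\eps^2)h(\zeta)\,d\zeta,\qquad \Im h\le0\text{ on }\Compl_+,\qquad |h(i)|=1,\qquad 0\le\eps\le1 .
\end{equation}
Either $\eps=1$ and $M\ge M_0$, or $\eps<1$ and $M=M_0$. The integral \eqref{bracket} keeps its form, with $M\psi$ in place of $\varphi$ and
\begin{equation}\label{D}
D=M^2\psi'[a,q]\,\psi'[b,q]+M\psi'[a,b,q,q].
\end{equation}
The function $e^{M\psi}$ is entire, and its modulus is invariant under conjugation. By \eqref{ImPhi},
\begin{equation}\label{vertical}
\partial_t\Re\psi(\xi+it)=-\Im\psi'(\xi+it),\qquad t^{-1}\Im\psi'(\xi+it)\ \text{ increases in }t>0 .
\end{equation}
In particular, $\Re\psi\le0$ on the imaginary axis. Finally, put
\[
\Lambda(w)=\frac{1+|w|^2}{|\Im w|},\qquad \Delta=M^{-1/2}+|a-i|+|b-i|+\min(|q-i|,|q+i|).
\]
On $\Compl_+$, $\Lambda/2$ is the hyperbolic cosine of the hyperbolic distance to $i$.

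\begin{lem}\label{lem:contour}
Fix $n,k\ge0$, and let $M_0$ be large enough in terms of $n,k$. Let $F(a,b,q)$ be rational, with poles only where a variable equals some $\sigma_j$. Suppose that $Fe^{M\psi(q)}$ is entire in $q$, and that $|F|\le(\Lambda(a)\Lambda(b)\Lambda(q))^n\Delta^k$ for $a,b\in\Compl_+$, $q\notin\R$. Then
\[
\Bigl|\int dq\iint_{a\prec b}F\,e^{M(\psi(q)-\psi(a)/2-\psi(b)/2)}\,da\,db\Bigr|\le C(n,k,M_0)\,M^{-(k+3)/2}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: tails for $a$ and $b$.} Suppose $\Re\psi>0$ on a disc $|w-a_0|<\delta$ contained in $\Compl_+$. Start the flow $\dot w=1/\psi'(w)$ in this disc. Then $\psi(w_t)=\psi(w_0)+t$, so the trajectory never meets the imaginary axis.

We claim that it stays in $\Compl_+$ for all $t\ge0$. In finite time it is bounded and stays away from the $\sigma_j$. It also stays away from $i\eps$, the only possible zero of $\psi'$ in $\Compl_+$. Level sets of $\psi$ are discrete, so the trajectory could end only by converging to a real point $w_*\ne0$. If $\psi'(w_*)\ne0$, this contradicts uniqueness for the flow, which preserves $\R$. If $\psi'(w_*)=0$, then $h(w_*)=0$ and $\psi''(w_*)=(w_*^2+\eps^2)h'(w_*)<0$. Then $\Im\dot w>0$ at points of $\Compl_+$ near $w_*$, which is again a contradiction.

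Along the trajectory $\Re\psi\to\infty$ and $\Im\psi$ is constant. The formula for $\varphi$ then shows that $|\Re w_t|\to\infty$ and $\Im w_t\to0$.

The time $t$ map sends the disc holomorphically into $\Compl_+$, with derivative $\psi'(a_0)/\psi'(a_t)$ at $a_0$. The Schwarz--Pick lemma gives
\[
\frac{|\dot a_t|}{\Im a_t}\le\frac2{\delta|\psi'(a_0)|}.
\]
Below, $\Lambda(a_0)$, $1/\delta$ and $1/|\psi'(a_0)|$ are bounded by absolute constants, independent of $M_0$. Thus $\Lambda(a_t)+|\dot a_t|\le Ce^{Ct}$. For fixed $n'$ and large $M_0$, the integral of $\Lambda^{n'}e^{-M\Re\psi/2}$ along the trajectory is therefore at most $Ce^{-M\Re\psi(a_0)/2}$.

\emph{Step 2: tails for $q$.} Suppose $q_+\in\Compl_+$, $\Lambda(q_+)\le C$ and $\Im\psi'(q_+)\ge c$. By \eqref{vertical}, $\Re\psi(q_++it)\le\Re\psi(q_+)-ct$ for $t\ge0$. So the integral of $\Lambda^{n'}e^{M\Re\psi}$ over this ray, or over its mirror image, is at most $Ce^{M\Re\psi(q_+)}$.

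\emph{Step 3: crossing the real axis.} Suppose an entire function is bounded by $B|\Im q|^{-n}$ in a neighborhood of fixed width of a segment. Then it is bounded by $CB$ on the segment. Indeed, the logarithm of its modulus is subharmonic, and $\log|\Im q|$ is locally integrable. We apply this to $Fe^{M\psi(q)}$. On a segment crossing $\R$ we may thus drop the factor $\Lambda(q)^n$, provided we bound $\Re\psi$ in a neighborhood of the segment.

\emph{Step 4: the case $\eps=1$.} Here $\psi''(i)=2ih(i)=2e^{2i\vartheta}$ with $|\vartheta|\le\pi/4$. Uniformly in $h$, for complex $|t|\le1/2$,
\[
\psi(i+te^{-i\vartheta})=t^2+O(|t|^3),\qquad \psi'(i+te^{-i\vartheta})=2te^{i\vartheta}+O(|t|^2).
\]
Fix a small absolute $\delta_0$, and put $a_\pm=i\pm\delta_0e^{-i\vartheta}$ and $q_\pm=i\pm i\delta_0e^{-i\vartheta}$. On the discs of radius $\delta_0/10$ around $a_\pm$ we have $\Re\psi\ge c$ and $\pm\Re w>0$. On those around $q_\pm$ we have $\Re\psi\le-c$ and $\pm\Im\psi'\ge c$. By \eqref{vertical}, $\Re\psi\le-c$ also between the disc around $q_-$ and the real axis. Hence $\Re\psi\le-c$ in a neighborhood of fixed width of $[\bar q_-,q_-]$.

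For $a$ and $b$ we use the segment $[a_-,a_+]$ and the trajectories from its ends. For $q$ we use $[\bar q_-,q_-]$, the segment $[q_-,q_+]$, the vertical ray from $q_+$, and the mirror images of the last two. The deformations are justified by Gaussian decay, which holds in horizontal strips for $a,b$ and in vertical strips for $q$. For the ordered integral, note that the inner integral is a holomorphic function of $b$.

On $[a_-,a_+]$ we have $\Re\psi\ge|a-i|^2/2$, and on $[q_-,q_+]$ we have $\Re\psi\le-|q-i|^2/2$. These segments and the mirror image of the second contribute $O(M^{-(k+3)/2})$. By Steps 1--3, everything else contributes $O(e^{-cM})$.

\emph{Step 5: the case $\eps<1$.} Now $M=M_0$, and we only need a bound by a constant. Consider all $\psi$ of the form \eqref{class} with $h$ holomorphic on $\Compl_+$. This class is compact for locally uniform convergence, because the pairs $(\eps,h)$ form a compact set and $|h(it)|\le1/t$ for $t\le1$. We claim that each $\psi$ in the class has points $a_\pm,q_+\in\Compl_+$ with
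\begin{equation}\label{points}
\pm\Re a_\pm>0,\qquad \Re\psi(a_\pm)>0,\qquad \Im\psi'(q_+)>0 .
\end{equation}
If $h\equiv\pm1$, this follows from $\psi\sim\pm w^3/3$ at infinity. Otherwise $-\Im h(it)\ge c/t$ for $t\ge1$, by Harnack's inequality. Then $\Im\psi'(it)\ge ct$ for $t\ge2$. So $q_+=2i$ works, and $-\Re\psi(it)\ge ct^2$ for large $t$.

If $\Re\psi\le0$ on the first quadrant, then $-\Re\psi(\sqrt\zeta)$ is a nonnegative harmonic function on $\Compl_+$. Its boundary values are at least $c|\zeta|$ for large negative $\zeta$, which contradicts the Herglotz representation. The second quadrant is treated in the same way, and the claim follows.

The conditions \eqref{points} are open, and $\psi'(a_\pm)\ne0$. By compactness, they hold with absolute margins on discs of absolute radius in a fixed compact subset of $\Compl_+$. For $a,b$ we use $[a_-,a_+]$ and the two trajectories. For $q$ we use the whole vertical line through $q_+$. With $t_0=\Im q_+$, \eqref{vertical} gives
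\[
\Re\psi(\xi+it)\le\Re\psi(\xi+it_0)+t_0|\psi'(\xi+it_0)|,\qquad 0<t\le t_0 .
\]
So $\Re\psi\le C$ near $[\bar q_+,q_+]$. Steps 1--3 now bound the integral by $C(n,k,M_0)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:dos}]
Write $U\lesssim V$ if $|U|\le C(\Lambda(a)\Lambda(b)\Lambda(q))^nV$, where $n$ is an absolute exponent independent of $M_0$. For real $\sigma$ and non-real $w$ one has $|\sigma-i|\le\Lambda(w)|\sigma-w|$. Also $h(w)=\sum_kc_k/(w-\xi_k)$, with $c_k\ge0$, $\xi_k\in\R$ and $\sum_kc_k/(1+\xi_k^2)=|\Im h(i)|\le1$. Hence all divided differences of $\psi'$ of order at most $3$, at points among $a,b,q,\pm i$, are $\lesssim1$.

Put $\Delta_1=\Delta+|q-i|\lesssim1$. We claim that
\begin{equation}\label{Dbound}
|b-a|\le\Delta,\qquad q-i\eps\lesssim\Delta_1,\qquad \Delta_1^2D\lesssim M^2\Delta^2 .
\end{equation}
If $\eps<1$, this is immediate from $M=M_0$ and $\Delta\ge M_0^{-1/2}$. Let $\eps=1$. If $\Im q>0$, then $\Delta_1\le2\Delta$. If $\Im q<0$, we use $\psi'[i,-i]=0$ to write
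\[
\psi'[a,q]=(a-i)\,\psi'[a,i,q]+(q+i)\,\psi'[i,q,-i]\lesssim\Delta .
\]
In both cases $\Delta_1\psi'[a,q]\lesssim\Delta$, and the same holds for $b$. Since $M\Delta^2\ge1$, \eqref{D} gives \eqref{Dbound}.

By Lemma \ref{lem:rep}, $\pi\rho-v=y\,\Im\langle q-i\eps\rangle$ in the new variables. By \eqref{Dbound}, $(b-a)(q-i\eps)D\lesssim M^2\Delta^2$. Lemma \ref{lem:contour} with $k=2$ gives $|\pi\rho-v|\le CyM^{-1/2}=C\ell$.

The identity $\langle1\rangle=1$ holds for all $x$ and $A$. We may therefore differentiate $\pi\rho=v+y\,\Im\langle q-i\eps\rangle$ in $s_j$ and $x$ with $u,v,y$ frozen. We do this before deforming the contours. With $\sigma=\sigma_j$, the operator $y\partial_{s_j}=\partial_\sigma$ replaces $D$ by $JD+\partial_\sigma D$, where
\[
J=\frac{q-a}{2(a-\sigma)(q-\sigma)}+\frac{q-b}{2(b-\sigma)(q-\sigma)}\lesssim\frac{\Delta_1}{|\sigma-i|^2}.
\]
The function $M\psi'(w)$ depends on $\sigma$ only through the term $(w-\sigma)^{-1}$. So $\partial_\sigma D\lesssim M|\sigma-i|^{-3}$, and
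\[
(b-a)(q-i\eps)(JD+\partial_\sigma D)\lesssim M^2\Delta^3|\sigma-i|^{-2}.
\]
The differentiated integrand is still entire in $q$. Lemma \ref{lem:contour} with $k=3$ gives
\[
|\rho_j'(x)|\le\frac C{M|\sigma-i|^2}=\frac{C\ell^2}{|u+iy-s_j|^2}\le\frac{C\ell^2}{|\omega-s_j|^2}.
\]
A further derivative in $x$ multiplies the integrand by $y(\frac{a+b}2-q)\lesssim y$. This proves the last bound in \eqref{dos}. We fix $M_0$ large enough for these three applications of Lemma \ref{lem:contour}.
\end{proof}

We will also need to know what the proposition says near an isolated $s_j$. Put
\[
T_j=\sum_{k\ne j}(s_j-s_k)^{-2},\qquad B_j=\sum_{k\ne j}(s_j-s_k)^{-1}.
\]

\begin{lem}\label{lem:isolated}
Let $K\ge10$ and $T_j\le K^{-2}$. On the disc $|w-s_j|\le K/2$,
\begin{equation}\label{near}
0\le\Theta(w)-|w-s_j|^{-2}\le\tfrac1{25},\qquad \bigl|\Phi(w)-w-(w-s_j)^{-1}-B_j\bigr|\le\tfrac1{10}.
\end{equation}
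The set $U_j=\{x:|\omega(x)-s_j|\le K/2\}$ is an interval, $|\rho'|\le C$ on $U_j$, and $\int_{\R\setminus U_j}|\rho_j'|\le C/K$. If also $|B_j|\le2$, then on $U_j$
\[
|\rho_j'(x)|+|\rho_j''(x)|\le\frac C{|\omega-s_j|^2}\le\frac{C'}{1+(x-s_j)^2}.
\]
All constants are absolute.
\end{lem}

This lemma is also proved in Appendix \ref{app}.

\section{Proof of Theorem \ref{th:GOE}}\label{sec:GOE}

Constants in this section may depend on $L$. We may assume that $f$ is real and $|f|\le1$. By orthogonal invariance, we may also assume that $S$ is diagonal.

\subsection{The mean}

Take $A=\sqrt NS$. After rescaling by $\sqrt N$, the measures $N\Ee\mu$ and $N\hat\nu$ have densities $\rho$ and $v/\pi$. On $\Gamma$ we have $|1-\Phi'|\le\Theta\le1$, so
\begin{equation}\label{half}
\Re\omega'\ge\tfrac12 .
\end{equation}
By \eqref{ell}, it follows that $\ell\le2|\omega'|$. The curve $\Gamma_+$ lies in the disc $|w|\le(L+1)\sqrt N$. The two densities have equal mass, so Proposition \ref{pr:dos} and Lemma \ref{lem:length} give
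\[
N\norm{\Ee\mu-\hat\nu}=2\int\Bigl(\frac v\pi-\rho\Bigr)_+dx\le C\int_{\{v>0\}}|\omega'|\,dx=C\int_{\Gamma_+}|dw|\le C\sqrt N .
\]

\subsection{The variance}

It remains to prove $\Var\Tr f(W)\le CN$. We use two known results. First, $\Pp\{\norm H\ge(2+t)\sqrt N\}\le2e^{-Nt^2/4}$ for $t\ge0$, see \cite{DS}. This lets us assume that $f$ vanishes off $[-L-3,L+3]$. Second, let $\mathcal N(I)$ count the eigenvalues of $A'+N^{-1/2}H$ in an interval $I$, where $A'$ is any real symmetric matrix. By \cite[Theorems 1 and 2]{APSSS},
\begin{equation}\label{WM}
\Ee\mathcal N(I)\le CN|I|,\qquad \Ee\,\mathcal N(I)(\mathcal N(I)-1)\le(CN|I|)^2,
\end{equation}
with an absolute constant $C$.

Let $X_t=\sqrt NS+H_t$, where $H_t$ is the symmetric matrix Brownian motion with $H_1=H$. Fix $t\in(0,1)$ and condition on $X_{1-t}$. Up to an orthogonal conjugation, $X_1/\sqrt t$ is then the matrix of Section \ref{sec:dos}, where the $s_j$ are the eigenvalues of $X_{1-t}/\sqrt t$. Put $f_t(x)=f(x\sqrt{t/N})$.

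The conditional expectation of $\Tr f(W)$ is $\int f_t\rho$. It is a smooth, orthogonally invariant function of $X_{1-t}$. Its gradient is diagonal in an eigenbasis of $X_{1-t}$, with entries $-t^{-1/2}\int f_t\rho_j'$. It\^o's isometry for this martingale gives
\begin{equation}\label{Ito}
\Var\Tr f(W)=2\int_0^1\Ee Q_t\,\frac{dt}t,\qquad Q_t=\sum_j\Bigl(\int f_t\rho_j'\Bigr)^2 .
\end{equation}
Let $d_j=\dist(s_j,\Gamma)$. Since $\Theta\le1$ on $\Gamma$, we have $d_j\ge1$. By \eqref{dos}, \eqref{ell} and \eqref{invsq},
\begin{equation}\label{L1}
\int|\rho_j'|\le C/d_j\le C .
\end{equation}

\emph{Large times.} Let $t\ge t_0:=10^{-4}/N$. The $s_j$ lie in an interval of length $\mathcal L=2(\norm{X_{1-t}}+\sqrt N)/\sqrt t$. By \eqref{mass}, at most $8d\mathcal L$ indices have $d_j\le d$ when $d\le\mathcal L$. Hence $\sum_jd_j^{-2}\le C\mathcal L+N/\mathcal L^2\le C\mathcal L$. So $\Ee Q_t\le C\sqrt{N/t}$, and these times contribute at most $CN$ to \eqref{Ito}.

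\emph{Small times.} Let $t<t_0$ and $K=(Nt)^{-1/4}>10$. For the points $s_j$, and also for the eigenvalues of $X_1/\sqrt t$, the bounds \eqref{WM} hold with $K^{-2}$ in place of $N$. Call $j$ \emph{good} if $T_j\le K^{-2}$ and $|B_j|\le2$. We claim that
\begin{equation}\label{bad}
\Ee\,\#\{j\text{ not good}\}\le CNK^{-1/2}.
\end{equation}

The event $\mathcal E=\{\norm{X_{1-t}}\le\sqrt{KN}\}$ fails with probability at most $CK^{-1/2}$. On $\mathcal E$, the $s_j$ lie in a fixed interval of length $2NK^{5/2}$. Cover it by overlapping intervals of length $2d$ and apply \eqref{WM}. This shows that the expected number, on $\mathcal E$, of pairs $j\ne k$ with $|s_j-s_k|\le d$ is at most $CNK^{-3/2}d$. For $d$ larger than the length of the interval, the trivial bound $N^2$ gives the same estimate. Therefore
\[
\Ee\,\mathbf 1_{\mathcal E}\,\#\{j:T_j>K^{-2}\}\le\Ee\,\mathbf 1_{\mathcal E}\sum_{j\ne k}\min\Bigl(1,\frac{K^2}{(s_j-s_k)^2}\Bigr)\le CNK^{-1/2}.
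\]
If $T_j\le K^{-2}$ but $|B_j|>2$, then \eqref{near} gives $|g_\tau(\xi)|>1$ for real $\xi$ with $2<|\xi-s_j|<K/2$. These sets are disjoint for different $j$, and each has measure at least $K/2$. By Boole's identity, the set $\{\xi\in\R:|g_\tau(\xi)|>1\}$ has measure $2N$. So there are at most $4N/K$ such indices, and \eqref{bad} follows.

Let $\chi$ be the standard Gaussian density. Write $f_t=f_t*\chi+\phi'$, where $\phi$ is the convolution of $f_t$ with $\mathbf 1_{x>0}-\int_{-\infty}^x\chi$. Then $|\phi|+|\phi'|\le C$. Each $\rho_j$ is a probability density, and $\Ee\rho\le CK^{-2}$ by \eqref{WM}. Integration by parts and Jensen's inequality give
\[
\Ee\sum_j\Bigl(\int(f_t*\chi)\rho_j'\Bigr)^2\le\int\bigl((f_t*\chi)'\bigr)^2\,\Ee\rho\le CK^{-2}\norm{(f_t*\chi)'}_2^2 .
\]
For good $j$, we integrate by parts on $U_j$ and use Lemma \ref{lem:isolated}. The boundary terms are $O(K^{-2})$, and the integral off $U_j$ is $O(K^{-1})$. Thus
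\[
\Bigl(\int\phi'\rho_j'\Bigr)^2\le CK^{-2}+C\int\frac{\phi(x)^2\,dx}{1+(x-s_j)^2}.
\]
Sum over good $j$ and apply \eqref{WM}. For the other indices use \eqref{L1} and \eqref{bad}. We obtain
\[
\Ee Q_t\le CNK^{-1/2}+CK^{-2}\bigl(\norm{(f_t*\chi)'}_2^2+\norm\phi_2^2\bigr).
\]
Let $\tilde f$ be the Fourier transform of $f$. By Plancherel's theorem,
\[
\Ee Q_t\le CN(Nt)^{1/8}+CN\int|\tilde f(\xi)|^2\min\Bigl(\frac{t\xi^2}N,\frac N{t\xi^2}\Bigr)d\xi .
\]
The integral of this against $dt/t$ over $(0,t_0)$ is at most $CN(1+\norm f_2^2)\le CN$. This completes the proof of \eqref{MSE}.

\subsection{The lower bound for the mean}

Let $S$ have the eigenvalues $20+30k/\sqrt N$ for $1\le k\le r=\lfloor\sqrt N/30\rfloor$, and let the others be zero. Assumptions 1--3 hold with $\nu_0=\delta_0$ and $\nu_1=\mathbf 1_{[20,21]}dx-\delta_0$. Take $A=\sqrt NS$. For each spike,
\[
T_j\le\frac1{400}+\frac{\pi^2}{2700}<10^{-2},
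\]
so Lemma \ref{lem:isolated} applies with $K=10$. The intervals $U_j$ are disjoint, and $|\rho'|\le C$ on them. We show that $v$ has a square root edge in each of them.

Translate so that $s_j=0$. On $[\frac12,2]$ we have $\Theta'\le-\frac14+\frac2{125}<-\frac15$. By \eqref{near}, there is $u_0\in[1,1.1]$ with $\Theta(u_0)=1$, and $\Theta<1$ on $(u_0,5]$. For $\frac12\le\xi\le u_0$,
\[
0=\Theta(\xi+i\gamma(\xi))-\Theta(u_0)\ge\tfrac15(u_0-\xi)-C\gamma(\xi)^2 .
\]
Put $e=\Phi(u_0)$. Since $|w|\ge1$ on $\Gamma$, \eqref{near} gives $\Phi(\frac12+i\gamma(\frac12))<e-\frac12$ and $\Phi(5)>e+\frac12$. Together with \eqref{half}, this shows that $v\ge c\sqrt{e-x}$ on $[e-\frac12,e]$ and $v=0$ on $[e,e+\frac12]$. Comparing the integrals over $[e-d,e]$ and $[e,e+d]$, we get
\[
\int_{U_j}\Bigl|\rho-\frac v\pi\Bigr|\,dx\ge cd^{3/2}-Cd^2\ge c'
\]
for a small absolute $d$. Summation over the spikes gives $N\norm{\Ee\mu-\hat\nu}\ge c'r$. \qed

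\section{Proof of Theorems \ref{th:lower} and \ref{th:iff}}\label{sec:final}

Suppose that $Z_N(f)$ is tight for every $f\in C_0(\R)$. The sets
\[
\bigl\{f\in C_0(\R):\sup\nolimits_N\Pp\{|Z_N(f)|>n\}\le\tfrac1{20}\bigr\},\qquad n=1,2,\dots,
\]
are closed by Fatou's lemma, and they cover $C_0(\R)$. By Baire's theorem one of them contains a ball. Taking differences, we find $K<\infty$ such that
\begin{equation}\label{UB}
\Pp\{|Z_N(f)|>K\}\le\tfrac1{10}\qquad\text{for all }N\text{ and all }f\in C_0(\R),\ |f|\le1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:lower}]
It is enough to contradict \eqref{UB}. Recall that $\mu_0$ has a density.

(i) We use Bakhvalov's random sign argument from the theory of numerical integration \cite{Ba}. Choose continuous functions $0\le\phi_k\le1$, $1\le k\le2N$, with disjoint compact supports and $\int\phi_k\,d\mu_0\ge1/(8N)$. Let $Y_k=N\int\phi_k\,d(\mu-\mu_0)$. At least $N$ of the supports contain no eigenvalue, so $\sum_kY_k^2\ge N/64$ always.

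Let $\epsilon_k$ be uniform random signs, independent of each other and of $W$. Given $W$, the Paley--Zygmund inequality shows that $|\sum_k\epsilon_kY_k|\ge\sqrt N/16$ with probability at least $3/16$. Hence for some non-random signs the function $f=\sum_k\epsilon_k\phi_k$ satisfies
\begin{equation}\label{signs}
\Pp\Bigl\{|Z_N(f)|\ge\frac{\sqrt N}{16r}\Bigr\}\ge\frac3{16}.
\end{equation}
This contradicts \eqref{UB} if $\liminf r/\sqrt N=0$.

(ii) For each $N$ there is a finite set that contains the spectrum of $W$ with probability at least $1/2$. Take $f\in C_0(\R)$, $0\le f\le1$, equal to $1$ on this set and with $\int f\,d\mu_0\le1/2$. Then $Z_N(f)\ge N/(2r)$ with probability at least $1/2$. Since $N/r\to\infty$, this contradicts \eqref{UB}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iff}]
Let $\norm S\le L$. Put $\kappa_N=\frac Nr(\hat\nu-\mu_0)$ and $E_N(f)=Z_N(f)-\int f\,d\kappa_N$. By Theorem \ref{th:GOE},
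\begin{equation}\label{EN}
\Ee|E_N(f)|^2\le C_LNr^{-2}\norm f_\infty^2 .
\end{equation}
If the correction converges weakly, the first condition in \eqref{crit} follows from Theorem \ref{th:lower}. Then \eqref{UB}, \eqref{EN} and Chebyshev's inequality bound $\norm{\kappa_N}$, which is the second condition.

Conversely, assume \eqref{crit}. Let $\omega_N$ correspond to $\nu$, and let $\Phi_0$ correspond to $\nu_0$. Then $\Phi_0(\omega_N)-\Phi_0(\omega_0)=g_{\nu-\nu_0}(\omega_N)$ and $\omega_N\to\omega_0$ on $\Compl_+$. By Assumption 3,
\[
g_{\kappa_N}=\frac Nr(\omega_N-\omega_0)\to g_{\nu_1}(\omega_0)\,\omega_0' .
\]
The measures $\kappa_N$ are bounded in norm and supported in $[-L-2,L+2]$. So they converge weakly to a finite signed measure $\mu_1$ satisfying \eqref{g1}.

It remains to show that $E_N(f)\to0$ in probability for continuous $f$. For a polynomial $p$, Wick's expansion gives $\Ee\Tr p(W)=N\int p\,d\hat\nu+O(1)$. The Gaussian Poincar\'e inequality gives $\Var\Tr p(W)=O(1)$. Thus $E_N(p)\to0$ in probability. With probability tending to one, the spectrum of $W$ lies in $I=[-L-3,L+3]$. Approximate $f$ by $p$ uniformly on $I$, and apply \eqref{EN} to $(f-p)\mathbf 1_I$. Since $N/r^2$ is bounded, $E_N(f)\to0$.

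The last assertion of the theorem follows from Theorem \ref{th:free}(ii) and $\norm{\nu-\nu_0}=O(r/N)$.
\end{proof}

\appendix
\section{Proof of auxiliary lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:factor}]
For real $s$,
\[
\frac{(w-\omega)(w-\bar\omega)}{|\omega-s|^2(w-s)}=\frac1{w-s}+\frac{(w-u)+(s-u)}{|\omega-s|^2}.
\]
Integrate against $\tau$, using $x=\Re\Phi(\omega)=u+\int(u-s)|\omega-s|^{-2}d\tau$. The result is $\Phi(w)-x-(1-\Theta(\omega))(w-u)$. Since $(1-\Theta(\omega))v=0$, the atom of $\eta$ at $u$ supplies the missing term in \eqref{factor}.

Next, $|m'(w)|\le\int|w-s|^{-2}d\eta=|\Im m(w)|/\Im w$. This gives the bound on $m'$ and the monotonicity. If $v>0$, then $\Phi'(\omega)=2iv\,m(\omega)$. If $v=0$, then $\Phi'(u)=\eta(\{u\})=\lim_{t\downarrow0}t|m(u+it)|$. In both cases the last claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:length}]
The function $\gamma$ is semialgebraic, so it has finitely many intervals of monotonicity. Let $w_0=\xi_0+i\gamma(\xi_0)\in\Gamma_+$ be a local maximum. Then $\int(s-\xi_0)|w_0-s|^{-4}d\tau=0$. Apply the inequality $1/\alpha\ge1/\alpha_0-(\alpha-\alpha_0)/\alpha_0^2$ with $\alpha=|w-s|^2$ and $\alpha_0=|w_0-s|^2$. We get
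\[
\Theta(w)\ge1+\bigl(\gamma(\xi_0)^2-|w-\xi_0|^2\bigr)\int\frac{d\tau(s)}{|w_0-s|^4}.
\]
Hence $|w-\xi_0|\ge\gamma(\xi_0)$ on $\Gamma$, and so $\gamma(\xi_0)-\gamma(\xi)\le|\xi-\xi_0|$ for all $\xi$.

Split $[s-d,s+d]$ into maximal intervals of monotonicity. If the top of such a piece is a local maximum, the variation of $\gamma$ on it is at most its length. At most two other pieces are non-constant, and on each of them $\min(\gamma,d)$ varies by at most $d$. So $\min(\gamma,d)$ has total variation at most $4d$, and its graph has length at most $6d$. The integral in \eqref{invsq} is then at most $\int_d^\infty6t\cdot2t^{-3}dt=12/d$.

For \eqref{mass}, cover the support by at most $\mathcal L/d+1$ intervals of length $d$. If one of them contains a point within $d$ of $\Gamma$, it lies within $2d$ of a single point $w\in\Gamma$. Its mass is then at most $4d^2\Theta(w)\le4d^2$.
\end{proof}

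\begin{proof}[Proof of Lemma \ref{lem:rep}]
Let $\Im z>0$ and $\zeta\in\Compl$. We start from
\[
\det(z-X)^{-1}=(2\pi i)^{-N}\int_{\R^{N\times2}}e^{\frac i2\Tr Y^T(z-X)Y}\,dY .
\]
A shift of the Gaussian matrix gives
\[
\Ee\det(\zeta-A-H)\,e^{-\frac i2\Tr HYY^T}=e^{-\frac14\Tr(Y^TY)^2}\,\Ee\det(\zeta-A+iYY^T-H).
\]
Let $\xi$ be a standard Gaussian variable. For symmetric $V$ one has $\Ee\det(V-H)=\Ee\det(V+i\xi)$. Indeed, for diagonal $V$ both sides are the same sum over partial matchings. Orthogonal invariance and analyticity give the general case.

Also, $e^{-\frac14\Tr(Y^TY)^2}=\Ee e^{\frac i2\Tr BY^TY}$ for a $2\times2$ GOE matrix $B$. Put $q=\zeta+i\xi$, and let $a\prec b$ be the eigenvalues of $z+B$. After a rotation of the columns of $Y$, we must integrate
\[
\det(q-A+iYY^T)=P(q)\det\bigl(I_2+iY^T(q-A)^{-1}Y\bigr)
\]
against the weight $(2\pi i)^{-N}\exp\frac i2\sum_j\bigl((a-s_j)Y_{j1}^2+(b-s_j)Y_{j2}^2\bigr)$. This weight has total mass $\prod_j(a-s_j)^{-1/2}(b-s_j)^{-1/2}$. Its normalized second moments are $i/(a-s_j)$ and $i/(b-s_j)$. So the normalized average of the $2\times2$ determinant is
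\[
\Bigl(1-\sum_j\frac1{(a-s_j)(q-s_j)}\Bigr)\Bigl(1-\sum_j\frac1{(b-s_j)(q-s_j)}\Bigr)-\sum_j\frac1{(a-s_j)(b-s_j)(q-s_j)^2}=D .
\]
In particular, $P(q)D$ is a polynomial in $q$. All integrals converge absolutely, because $\Im z>0$. Inserting the densities of $\xi$ and of the eigenvalues of $B$, we obtain
\[
\Ee\frac{\det(\zeta-X)}{\det(z-X)}=c_0\int dq\iint_{a\prec b}\frac{(b-a)\,D\,P(q)\,e^{(q-\zeta)^2/2-(a-z)^2/4-(b-z)^2/4}}{\prod_j(a-s_j)^{1/2}(b-s_j)^{1/2}}\,da\,db .
\]
The lines of integration can be moved to positions independent of $\zeta$ and $z$. The right-hand side is then entire in $(\zeta,z)$ and smooth in the $s_j$.

Setting $\zeta=z$ gives $\langle1\rangle=1$, with $z$ in place of $x$. Differentiating in $\zeta$ at $\zeta=z$ gives $\Ee\Tr(X-z)^{-1}=\langle q\rangle-z$. Letting $z\to x$, we find that $\rho$ exists, is smooth, and equals $\pi^{-1}\Im\langle q\rangle$. Finally, $\partial_{s_j}\Ee\Tr f(X)=\Ee f'(X)_{jj}$ for $f\in C_c^\infty(\R)$. Hence $\rho_j$ exists and $\rho_j'=-\partial_{s_j}\rho$.
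\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:isolated}]
For $k\ne j$ we have $|s_j-s_k|\ge K$, so $|w-s_k|\ge|s_j-s_k|/2$ on the disc. The two errors in \eqref{near} are therefore at most $4T_j$ and $KT_j$. It follows that $\gamma(\xi)\le2$ for $|\xi-s_j|\le2$, and $\gamma(\xi)=0$ for $2\le|\xi-s_j|\le K/2$. So $\Gamma$ meets the disc in one arc, and $U_j$ is an interval.

Let $x\in U_j$. By \eqref{near}, $\eta(\{s_j,u\})\ge24/25$. If $|s_j-u|>2$, then $\eta(\{s_j\})\le1/4$. In all cases $\eta([u-2,u+2])\ge1/2$, and thus
\[
t^3|m(u+it)|\ge t^3|\Im m(u+it)|\ge\frac{t^4}{2(4+t^2)} .
\]
Since $v\le2$, this gives $\ell\le y\le C$. Now \eqref{dos} yields $|\rho'|\le C\Theta(\omega)\le C$ and $|\rho_j'|+|\rho_j''|\le C|\omega-s_j|^{-2}$.

If $|B_j|\le2$, then \eqref{near} and $|\omega-s_j|\ge1$ give $|x-\omega|\le4$. So $1+|x-s_j|\le6|\omega-s_j|$. The bound off $U_j$ follows from \eqref{dos}, \eqref{ell} and \eqref{invsq} with $d=K/2$.
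\end{proof}

\end{document}
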